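\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TLE}{\operatorname{TLE}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Targeted-Loss Exposure Frontier beyond Rank Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who inserts an unbeatable bid collects whatever her auction charges to losers. Targeted-loss exposure measures that charge. \citet{Odahara2026} maximized it over payment-ordered rank-local rules, in which a loser's payment depends on her own bid alone, and left broader classes open. This paper removes rank locality. The setting is a symmetric efficient single-object auction with $n$ independent private values, nonnegative payments, and zero utility for the lowest type. Let $Y_1$ be the highest of $n-1$ values. If higher bidders pay weakly more, maximal exposure is $\E[Y_1]$, attained by charging everyone the lowest bid. If, in addition, no rival can raise the payment of a bidder outside the top $m<n$ by bidding more, the frontier has a closed form and is attained by the $(m+1)$th-price all-pay auction. For $m\le n-2$, every maximizer has the same payments almost everywhere. The case $m=1$ extends the earlier frontier to a larger class. If the only ordering is that the winner pays the most, exposure can be infinite for $n\ge3$. Among such rules whose targeted-loss payment converges, however, the frontier is exactly $\lfloor n^2/4\rfloor\,\E[Y_1]/(n-1)$.
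\end{abstract}

\section{Introduction}

Pay-to-bid auctions collect money from bidders who go on to lose \citep{Augenblick2016,Hinnosaar2016}. An organizer who enters a fictitious high bid can therefore earn revenue without giving up the object. In dynamic formats, what a participant spends usually depends on her rivals as well as on herself, since she reacts to who is still competing. This raises a question about payment design: how much can be taken from a loser when her bill may depend on the whole profile of bids?

\citet{Odahara2026} introduced a measure of this amount. One rival is made to bid as a type near the top of the support, and targeted-loss exposure is the limiting expected payment of a bidder who is outbid by that rival. The main theorem of that paper shows that the silent war of attrition maximizes exposure among payment-ordered \emph{rank-local} rules, in which a loser's payment is a function of her own bid. The resulting frontier is at most the expected value of the object and falls as bidders are added. For three or more bidders, the paper leaves the frontier without rank locality as an open problem.

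This note determines it for symmetric efficient auctions with independent private values, nonnegative payments, and zero utility for the lowest type. Once rank locality is dropped, payment ordering has two natural readings. Under the first, higher bidders pay weakly more. The frontier is then the expected highest of $n-1$ values, which rises with $n$ (Theorem~\ref{thm:pointwise}). The main result connects this value to the earlier one. Call a bidder \emph{sheltered} if no rival can increase her payment by bidding more. When everyone outside the top $m$ is sheltered, the $(m+1)$th-price all-pay auction maximizes exposure, and for $m\le n-2$ it is the only maximizer up to null sets (Theorem~\ref{thm:frontier}). At $m=1$, this gives the war-of-attrition frontier on a larger class, with uniqueness extended to all payments. Under the second reading, the winner pays the most and losers are not compared with one another. Exposure can then be infinite, but the maximum among rules with a convergent targeted-loss payment is $\lfloor n^2/4\rfloor/(n-1)$ times the expected highest of $n-1$ values (Theorem~\ref{thm:winner}).

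The criterion is due to \citet{Odahara2026}, as is the method of bounding it by a linear program whose dual measure has a ratio of survival functions as its tail. The new steps in the main proof are a reduction from functions of the whole bid profile to one schedule for each rank, and a second family of multipliers that links those schedules. Theorem~\ref{thm:winner} uses a separate counting argument. The attaining all-pay formats are known. \citet{KrishnaMorgan1997} analyze the war of attrition, and \citet{BulowKlemperer1999} study versions that end with several survivors. \citet{GoereeEtAl2005} study $k$th-price all-pay auctions and show that the lowest-price version is optimal for fundraising, where bidders benefit from revenue. Here bidders do not benefit from revenue, and all the formats raise the same amount in equilibrium. Other work selects among auction rules by credibility \citep{AkbarpourLi2020}, by the seller's incentive to shill \citep{KomoEtAl2025}, or by performance under ambiguity \citep{HwangKohBaik2026}.

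\section{Targeted-loss exposure and the $n$-bidder bound}

One object is sold to $n\ge2$ risk-neutral bidders with quasilinear utility. Their private values are independent draws from a distribution $F$ on $[0,1]$ whose density $f$ is continuous and positive. Put $N=n-1$. Let $V_1,\dots,V_N$ be independent draws from $F$, and let $Y=(Y_1,\dots,Y_N)$ list them in decreasing order. The distribution of $Y_1$ is $G=F^N$.

We consider symmetric auctions in which the highest bid wins, together with a symmetric strictly increasing equilibrium that gives the lowest type zero utility. Each bid is labeled by the type who submits it. At a profile $1>v_1>\dots>v_n>0$, the bidder of rank $k$ pays $t_k(v_1,\dots,v_n)$, where $t_k$ is a Borel function with values in $[0,\infty)$. If transfers are random, $t_k$ is their conditional expectation. An unordered argument of $t_k$ is understood to be sorted first. It is also convenient to write $\tau(y;z_1,\dots,z_N)$ for the payment of a bidder who reports $y$ against reports $z_1,\dots,z_N$. This function is symmetric in the rivals' reports. Revenue equivalence \citep{Myerson1981,RileySamuelson1981} states that
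\begin{equation}
\E[\tau(v;Y)]=p(v):=\int_0^v z\dd G(z)\qquad\text{for every }v\in(0,1).
\label{eq:re}
\end{equation}
Note that $p(1)=\E[Y_1]\le1$.

A \emph{format} is a list $M=(t_1,\dots,t_n)$ satisfying \eqref{eq:re}. Every format arises from an auction of the kind just described. To see this, let bidders report in $[0,1)$, and charge nothing if there is a tie or a zero report. Type $v$ then earns $vG(z)-p(z)$ by reporting $z$. The derivative in $z$ is $(v-z)G'(z)$, so truthful reporting is an equilibrium.

Following \citet{Odahara2026}, fix one rival's report at $r\in(0,1)$ and define the targeted-loss payment and targeted-loss exposure by
\begin{equation}
L(M;r)=\E\bigl[\tau(V_1;r,V_2,\dots,V_N)\one\{V_1<r\}\bigr],
\qquad
\TLE_n(M)=\limsup_{r\uparrow1}L(M;r).
\label{eq:tle}
\end{equation}
By symmetry, $N\,L(M;r)$ is the expected total payment of all bidders ranked below the fixed report. When $Y_k<r$, the bidder with value $Y_k$ has rank $k+1$. Hence
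\begin{equation}
N\,L(M;r)=\sum_{k=1}^NA_k(r),
\qquad
A_k(r):=\E\bigl[t_{k+1}(r,Y)\one\{Y_k<r\}\bigr].
\label{eq:Ak}
\end{equation}

A format is \emph{winner ordered} if $t_1\ge t_k$ for all $k$, and \emph{fully ordered} if $t_1\ge\dots\ge t_n$. The rank-local class $\M^{\mathrm{RL}}$ of \citet{Odahara2026} consists of the formats with $t_k=\ell(v_k)$ for $k\ge2$ and $t_1=W(v_1,v_2)\ge\ell(v_2)$, where $\ell$ is nondecreasing. These formats are fully ordered. Thus full ordering is the ordering imposed by that class, with locality removed. Winner ordering is treated in Section~\ref{sec:winner}.

\begin{theorem}[Pointwise bound]\label{thm:pointwise}
For every $n\ge2$, a fully ordered format satisfies $L(M;r)\le p(r)$ for all $r\in(0,1)$. The maximum of $\TLE_n$ over fully ordered formats is $\E[Y_1]$. It is attained by the lowest-price all-pay auction, in which every bidder pays the lowest bid.
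\end{theorem}

\begin{proof}
When $Y_k<r$, the report $r$ has rank at most $k$, so $t_{k+1}(r,Y)\le\tau(r;Y)$. Nonnegativity and \eqref{eq:re} give
\begin{equation}
A_k(r)\le\E\bigl[\tau(r;Y)\one\{Y_k<r\}\bigr]\le p(r).
\label{eq:Akbound}
\end{equation}
Averaging over $k$ proves the bound. Attainment is the case $m=N$ of Lemma~\ref{lem:primal} below.
\end{proof}

For $n\ge3$, this frontier strictly exceeds $\E[V_1]$, so the rank-local bound fails. The next section identifies the restriction responsible for that bound.

\section{The sheltered exposure frontier}\label{sec:frontier}

A format is \emph{$m$-sheltered} if, whenever at least $m$ rivals report more than a given bidder, raising any one rival's report does not increase that bidder's payment. Let $\M_m$ be the class of fully ordered $m$-sheltered formats. Then
\[
\M^{\mathrm{RL}}\subseteq\M_1\subseteq\M_2\subseteq\dots\subseteq\M_n,
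\]
and $\M_n$ contains every fully ordered format. Even in $\M_1$, payments may depend on all $n$ reports. For example, a loser may receive a refund that grows as her rank worsens.

Fix $m\in\{1,\dots,N\}$. Let $B_v$ count the draws among $V_1,\dots,V_N$ that exceed $v$, and put
\[
\pi_k(v)=\Pr(B_v=k)=\binom Nk(1-F(v))^kF(v)^{N-k}.
\]
The order statistic $Y_k$ has survival function and density
\begin{equation}
S_k=\sum_{j=k}^N\pi_j,
\qquad
h_k=k\lambda\pi_k,
\qquad\text{where }\lambda=\frac f{1-F}.
\label{eq:orderstats}
\end{equation}
For a vector $\ell=(\ell_m,\dots,\ell_N)$ of nonnegative measurable schedules on $(0,1)$, consider the program
\begin{equation}
\begin{aligned}
\sup_\ell\quad&J(\ell):=\sum_{k=m+1}^N\int_0^1\ell_k(y)h_k(y)\dd y\\
\text{s.t.}\quad&(T\ell)(v):=\sum_{k=m}^N\pi_k(v)\ell_k(v)+\int_0^v\ell_m(y)h_m(y)\dd y\le p(v),\qquad 0<v<1,\\
&\ell_m\ge\ell_{m+1}\ge\dots\ge\ell_N\ge0.
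\end{aligned}
\label{eq:primal}
\end{equation}
Here $\ell_k(y)$ will be the expected payment of type $y$ when $k$ rivals are above her and one of them is at the top of the support.

\begin{lemma}[Reduction to rank schedules]\label{lem:reduction}
Every $M\in\M_m$ induces a feasible $\ell$ in \eqref{eq:primal} such that
\[
N\,\TLE_n(M)\le m\,p(1)+J(\ell).
\]
\end{lemma}

\begin{proof}
Given $y\in(0,1)$, let $U_1,\dots,U_N$ be drawn from $F$ conditioned on $(y,1)$ and $D_1,\dots,D_N$ from $F$ conditioned on $(0,y)$, all independently. For $m\le k\le N$ and $r\in(y,1)$, define
\begin{align*}
a_k(y,r)&=\E\bigl[\tau(y;r,U_2,\dots,U_k,D_{k+1},\dots,D_N)\bigr],\\
\bar a_k(y)&=\E\bigl[a_k(y,U_1)\bigr].
\end{align*}
Thus $\bar a_k(y)$ is the expected payment of type $y$ given that exactly $k$ rivals are above her. Conditioning on $Y_k=y$ in \eqref{eq:Ak} gives
\begin{equation}
A_k(r)=\int_0^r a_k(y,r)h_k(y)\dd y.
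\label{eq:Akint}
\end{equation}
Sheltering makes $a_k(y,r)$ nonincreasing in $r$. It also gives $a_{k+1}\le a_k$, because replacing $D_{k+1}$ by $U_{k+1}$ raises one rival's report. The limits
\[
\ell_k(y)=\lim_{r\uparrow1}a_k(y,r)
\]
therefore exist, are nonincreasing in $k$, and satisfy $\ell_k(y)\le a_k(y,r)$ and $\ell_k(y)\le\bar a_k(y)$.

Split \eqref{eq:re} according to the value of $B_v$, and apply \eqref{eq:Akbound} and \eqref{eq:Akint} with $k=m$:
\begin{equation}
\begin{aligned}
p(v)&=\sum_{k=m}^N\pi_k(v)\bar a_k(v)+\E\bigl[\tau(v;Y)\one\{Y_m<v\}\bigr]\\
&\ge\sum_{k=m}^N\pi_k(v)\bar a_k(v)+A_m(v)\ \ge\ (T\ell)(v).
\end{aligned}
\label{eq:chain}
\end{equation}
Hence $\ell$ is feasible. Moreover, $\pi_k\bar a_k\le1$, so every $\ell_k$ is finite.

By \eqref{eq:Akbound}, the first $m$ terms in \eqref{eq:Ak} sum to at most $m\,p(1)$. It remains to prove that
\begin{equation}
\limsup_{r\uparrow1}A_k(r)\le\int_0^1\ell_kh_k\dd y\qquad\text{for }k>m.
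\label{eq:limit}
\end{equation}
Fix $0<b<b'<1$, let $r\ge b'$, and split \eqref{eq:Akint} at $b$. For $y\le b$, monotonicity in the second argument gives
\[
\bar a_k(y)\ge\frac{F(b')-F(y)}{1-F(y)}\,a_k(y,b')\ge\frac{F(b')-F(b)}{1-F(y)}\,a_k(y,r).
\]
Together with \eqref{eq:orderstats} and $\pi_k\bar a_k\le1$, this yields
\[
a_k(y,r)h_k(y)\le\frac{kf(y)}{F(b')-F(b)}.
\]
By dominated convergence, the integral over $(0,b)$ tends to $\int_0^b\ell_kh_k\dd y$.

On $(b,r)$, use $a_k\le a_m$. The ratio $h_k/h_m$ is a constant multiple of $((1-F)/F)^{k-m}$, so it decreases to zero. Therefore
\[
\int_b^r a_k(y,r)h_k(y)\dd y\le\frac{h_k(b)}{h_m(b)}A_m(r)\le\frac{h_k(b)}{h_m(b)}\,p(1).
\]
Letting $r\uparrow1$ and then $b\uparrow1$ proves \eqref{eq:limit}.
\end{proof}

In the \emph{$(m+1)$th-price all-pay auction} $\AP_{m+1}$, the highest bid wins, and each bidder pays the smaller of her own bid and the $(m+1)$th highest bid. Thus $\AP_2$ is the silent war of attrition and $\AP_n$ is the lowest-price all-pay auction. Define
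\begin{equation}
\beta_m(v)=\int_0^v\frac{\dd p(z)}{S_m(z)},
\qquad
\Lambda(v)=\sum_{k=m+1}^N\frac{S_k(v)}{S_m(v)}=\E[B_v-m\mid B_v\ge m],
\label{eq:beta}
\end{equation}
and
\begin{equation}
\Phi_{n,m}=\frac1N\int_0^1\bigl(m+\Lambda(v)\bigr)\dd p(v)
=\frac1{n-1}\int_0^1\E[B_v\mid B_v\ge m]\;v\dd G(v).
\label{eq:phi}
\end{equation}

\begin{lemma}[Primal equality]\label{lem:primal}
The strategy $\beta_m$ is a symmetric equilibrium of $\AP_{m+1}$ and satisfies
\begin{equation}
S_m(v)\beta_m(v)+\int_0^v\beta_mh_m\dd y=p(v),\qquad 0\le v<1.
\label{eq:binds}
\end{equation}
The resulting format belongs to $\M_m$, and $L(\AP_{m+1};r)\to\Phi_{n,m}$ as $r\uparrow1$.
\end{lemma}

\begin{proof}
The function $\beta_m$ is continuous and strictly increasing, and $\beta_m(0)=0$. It is unbounded because $S_m\le1-G$ and $\int_0^1z\dd G(z)/(1-G(z))=\infty$. Every nonnegative bid therefore equals $\beta_m(z)$ for some $z\in[0,1)$. Against rivals who use $\beta_m$, that bid has expected payment
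\[
\E\bigl[\beta_m(\min\{z,Y_m\})\bigr]=\int_0^zS_m\dd\beta_m=p(z).
\]
This proves \eqref{eq:binds} and \eqref{eq:re}, and hence equilibrium.

Payments are $t_k=\beta_m(v_{\max\{k,m+1\}})$. They are fully ordered, and a bidder outside the top $m$ pays her own bid, so the format lies in $\M_m$. Finally, monotone convergence and Tonelli's theorem give
\[
A_k(r)=\E\bigl[\beta_m(Y_{\max\{k,m\}})\one\{Y_k<r\}\bigr]
\longrightarrow\int_0^1\frac{S_{\max\{k,m\}}}{S_m}\dd p.
\]
The sum of these limits over $k$ is $N\Phi_{n,m}$.
\end{proof}

\begin{theorem}[Exposure frontier]\label{thm:frontier}
For every $n\ge2$ and $1\le m\le n-1$,
\[
\max_{M\in\M_m}\TLE_n(M)=\TLE_n(\AP_{m+1})=\Phi_{n,m}.
\]
If $m\le n-2$, a format in $\M_m$ attains the maximum if and only if all of its payments, including the winner's, agree with those of $\AP_{m+1}$ at almost every profile. If $m=n-1$, there is a continuum of maximizers that differ on sets of positive measure.
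\end{theorem}

\begin{proof}
Lemma~\ref{lem:primal} shows that the value $\Phi_{n,m}$ is attained. For $m=N$, we have $\Phi_{n,m}=p(1)$, so Theorem~\ref{thm:pointwise} gives the upper bound. Appendix~\ref{app:nonunique} gives the continuum of maximizers. Assume from now on that $m<N$.

\emph{Multipliers for the payment constraints.} Conditional on $B_v\ge m$, the probability of $B_v=k$ is proportional to $\binom Nke^{k\theta(v)}$, where $\theta=\log((1-F)/F)$. The derivative of the conditional mean with respect to $\theta$ is the conditional variance. Hence
\[
\eta(v):=-\Lambda'(v)=\operatorname{Var}(B_v\mid B_v\ge m)\,\frac{f(v)}{F(v)(1-F(v))}>0,\qquad 0<v<1.
\]
Since $\Lambda(v)\to0$ as $v\uparrow1$, we have $\int_y^1\eta\dd v=\Lambda(y)$. Differentiating $\Lambda S_m=\sum_{k>m}S_k$ gives
\begin{equation}
\eta S_m+\Lambda h_m=\sum_{k=m+1}^Nh_k.
\label{eq:dualid}
\end{equation}

\emph{Multipliers for the rank constraints.} At each $v\in(0,1)$, put
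\[
d_m=\eta\pi_m+\Lambda h_m,
\qquad
d_k=\eta\pi_k-h_k=\pi_k(\eta-k\lambda)\quad(k>m),
\qquad
\nu_k=\sum_{j=m}^kd_j.
\]
Equation~\eqref{eq:dualid} says that $\nu_N=0$. We claim that $\nu_k>0$ for $m\le k<N$. If $k=m$ or $\eta\ge k\lambda$, then $d_m>0$ and $d_j\ge0$ for $m<j\le k$, so $\nu_k>0$. Otherwise $d_j<0$ for every $j>k$, so $\nu_k=-\sum_{j>k}d_j>0$.

\emph{The upper bound.} Let $\ell$ be feasible in \eqref{eq:primal}. Tonelli's theorem, followed by pointwise summation by parts, gives
\begin{align*}
\int_0^1(T\ell)\,\eta\dd v
&=\int_0^1\Bigl(\sum_{k=m}^N\eta\pi_k\ell_k+\Lambda h_m\ell_m\Bigr)\dd v\\
&=\int_0^1\Bigl(\sum_{k=m+1}^Nh_k\ell_k+\sum_{k=m}^{N-1}\nu_k(\ell_k-\ell_{k+1})\Bigr)\dd v.
\end{align*}
Tonelli's theorem also gives $\int_0^1p\,\eta\dd v=\int_0^1\Lambda\dd p<\infty$. Therefore
\begin{equation}
\int_0^1\Lambda\dd p
=J(\ell)+\sum_{k=m}^{N-1}\int_0^1\nu_k(\ell_k-\ell_{k+1})\dd v+\int_0^1(p-T\ell)\,\eta\dd v,
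\label{eq:gap}
\end{equation}
and every term on the right is nonnegative. Thus $J(\ell)\le\int_0^1\Lambda\dd p$. Lemma~\ref{lem:reduction} now gives $\TLE_n(M)\le\Phi_{n,m}$ for every $M\in\M_m$.

\emph{Uniqueness of the schedules.} Let $M\in\M_m$ attain the bound, and use the notation of Lemma~\ref{lem:reduction}. The last two terms in \eqref{eq:gap} must vanish. The multipliers are strictly positive, so $\ell_m=\dots=\ell_N$ and $T\ell=p$ almost everywhere. Put $K(v)=\int_0^v(\ell_m-\beta_m)h_m\dd y$. Subtracting \eqref{eq:binds} from $T\ell=p$ gives
\[
S_m(\ell_m-\beta_m)+K=0\quad\text{almost everywhere}.
\]
It follows that $(K/S_m)'=0$ almost everywhere. The ratio $K/S_m$ is absolutely continuous on compact subintervals of $[0,1)$ and vanishes at zero. Hence $K=0$, and $\ell_k=\beta_m$ almost everywhere for each $k\ge m$.

\emph{Uniqueness of the payments.} Both inequalities in \eqref{eq:chain} are now equalities for almost every $v$. The first equality means that
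\[
\E\bigl[(\tau(v;Y)-t_{m+1}(v,Y))\one\{Y_m<v\}\bigr]=0.
\]
The integrand is nonnegative, so $t_1=\dots=t_{m+1}$ almost everywhere. The second equality shows that, for almost every $y$, $\bar a_k(y)=\beta_m(y)$ for all $k\ge m$. Fix such a $y$ and put
\[
X_k=\tau(y;U_1,\dots,U_k,D_{k+1},\dots,D_N),\qquad m\le k\le N.
\]
Sheltering gives $X_m\ge\dots\ge X_N$ almost surely. These variables have the same finite mean $\beta_m(y)$, so they are almost surely equal.

Because $m<N$, we have in particular $X_N=X_{N-1}$, and $X_{N-1}$ does not involve $U_N$. Thus $X_N$ is almost surely unchanged when $U_N$ is replaced by an independent copy. By symmetry, the same holds for each $U_j$. Replacing the coordinates one at a time shows that $X_N$ almost surely equals an independent copy of itself, so it is constant. Hence $X_k=\beta_m(y)$ almost surely for every $k\ge m$. This proves that $t_k=\beta_m(v_k)$ almost everywhere for $k\ge m+1$, and all payments agree with those of $\AP_{m+1}$.

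Conversely, if $M\in\M_m$ agrees with $\AP_{m+1}$ almost everywhere, Fubini's theorem gives $L(M;r)=L(\AP_{m+1};r)$ for almost every $r$. Hence $\TLE_n(M)\ge\Phi_{n,m}$, and $M$ is a maximizer.
\end{proof}

For $m=1$, we have $\E[B_v\mid B_v\ge1]=N(1-F(v))/(1-G(v))$. Thus $\Phi_{n,1}$ is the frontier in Theorem~3.2 of \citet{Odahara2026}, and it is now valid on all of $\M_1$. The upper bound used \eqref{eq:Akbound} only for $k\le m$, so it needs only $t_1\ge\dots\ge t_{m+1}$. In particular, the war-of-attrition bound holds whenever losers are sheltered and the winner pays at least as much as the runner-up.

\begin{corollary}[Shelter and bidder count]\label{cor:count}
For every $n\ge2$,
\[
\Phi_{n,1}<\Phi_{n,2}<\dots<\Phi_{n,n-1}=\E[Y_1],
\]
and, for $1\le m\le n-1$,
\[
\frac m{n-1}\,\E[Y_1]\le\Phi_{n,m}\le\frac{m+1}n\,\E[Y_1].
\]
Consequently, for fixed $F$ and any sequence $1\le m_n\le n-1$, we have $\Phi_{n,m_n}-m_n/n\to0$ as $n\to\infty$.
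\end{corollary}

\begin{proof}
For $m<N$ and interior $v$, the mean $\E[B_v\mid B_v\ge m]$ is a strict convex combination of $m$ and $\E[B_v\mid B_v\ge m+1]$. This proves the strict inequalities. The lower bound follows from $\Lambda\ge0$.

For the upper bound, inspect $V_1,V_2,\dots$ in order until $m$ of them have exceeded $v$. At most $N-m$ draws remain, so $\Lambda(v)\le(N-m)(1-F(v))$. An increasing and a decreasing function of $Y_1$ have nonpositive covariance. Hence
\[
\int_0^1\Lambda\dd p\le(N-m)\,\E\bigl[Y_1(1-F(Y_1))\bigr]
\le(N-m)\,\E[Y_1]\,\E[1-F(Y_1)]=\frac{N-m}n\,\E[Y_1].
\]
Substitution in \eqref{eq:phi} gives the bound. The last statement follows because $\E[Y_1]\to1$.
\end{proof}

With three bidders and uniform values, the frontier is $2\log2-1\approx0.386$ when both losers are sheltered. It rises to $2/3$ when the runner-up is not.

\section{The winner-ordered exposure frontier}\label{sec:winner}

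We now require only that the winner pay at least as much as each loser. This is the hypothesis of the two-bidder bound in \citet[Theorem~2.1]{Odahara2026}. That paper points out that, with more bidders, nonlocal payments can be altered on null sets of profiles which the experiment selects. The average of $L(M;r)$ over an upper tail of reports $r$ is immune to such changes. It has a sharp bound, with constant
\[
\kappa_n=\frac{\lfloor n^2/4\rfloor}{n-1}.
\]

\begin{theorem}[Winner-ordered frontier]\label{thm:winner}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Every winner-ordered format satisfies
\[
\int_b^1L(M;r)\dd F(r)\le\kappa_n\int_b^1p(r)\dd F(r)\qquad\text{for all }b\in(0,1).
\]
Hence $\liminf_{r\uparrow1}L(M;r)\le\kappa_n\E[Y_1]$. If $L(M;r)$ converges as $r\uparrow1$, then $\TLE_n(M)\le\kappa_n\E[Y_1]$.
\item Some winner-ordered format satisfies $L(M;r)\to\kappa_n\E[Y_1]$.
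\item If $n\ge3$, some winner-ordered format has infinite exposure, even though its payments are continuous on $\{1>v_1>\dots>v_n>0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Draw all $n$ values from $F$, and let $s$ be the number that exceed $b$. Summing over ordered pairs of bidders and over single bidders, respectively, gives
\[
n(n-1)\int_b^1L(M;r)\dd F(r)=\E\Bigl[\sum_{j\le s}\sum_{k>j}t_k\Bigr],
\qquad
n\int_b^1p\dd F=\E\Bigl[\sum_{k\le s}t_k\Bigr].
\]
Both sums vanish when $s=0$. When $s\ge1$, winner ordering gives
\[
\sum_{j\le s}\sum_{k>j}t_k
=\sum_{k=2}^s(k-1)t_k+s\sum_{k>s}t_k
\le\sum_{k=2}^s(k-1)t_k+s(n-s)t_1
\le\Bigl\lfloor\frac{n^2}4\Bigr\rfloor\sum_{k\le s}t_k.
\]
The last step uses $s(n-s)\le\lfloor n^2/4\rfloor$ and $k-1\le n-1\le\lfloor n^2/4\rfloor$. Take expectations. The remaining statements follow on dividing by $1-F(b)$ and letting $b\uparrow1$.

Parts (ii) and (iii) use a common completion step. Suppose that nonnegative winner-ordered charges give each type $v$ an expected charge $e(v)\le p(v)$. Adding $(p(v_1)-e(v_1))/G(v_1)$ to the winner's charge yields a winner-ordered format with the same loser payments. We describe the charges in the coordinates $x=1-F(v)$. These are uniform on $(0,1)$, and ranks are ordered as $x_1<\dots<x_n$. Write $\tilde p(x)=p(v)$. The function $\tilde p$ is continuous and decreasing, $\tilde p(0)=\E[Y_1]$, and $0<\tilde p\le1$ on $[0,1)$.

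(ii) For $n\le3$, we have $\kappa_n=1$, and Lemma~\ref{lem:primal} with $m=N$ applies. Let $n\ge4$, and now fix $s=\lfloor n/2\rfloor$ and $q=n-s$. Define
\[
I(x)=\{y\in(0,1):y\,\tilde p(y)>nx\},
\qquad
\gamma(x)=(1-x)\tilde p(x),
\qquad
c(x)=\frac{\gamma(x)}{\binom{n-1}{s-1}x^{2(s-1)}}.
\]
Let $\rho(x)$ be the Lebesgue measure of $I(x)$. As $x\downarrow0$, we have $\rho(x)\to1$ and $\gamma(x)\to\E[Y_1]$. Every point of $I(x)$ exceeds $nx$, and hence exceeds $x+x^2$. On the event
\[
x_s<x_1+x_1^2,\qquad x_{s+1},\dots,x_n\in I(x_1),
\]
charge $c(x_1)$ to the winner and to each of the last $q$ bidders. Make no other charges.

Consider a bidder at $y$. Her expected charge in winning states is
\[
\binom{n-1}{s-1}y^{2(s-1)}\rho(y)^qc(y)=\gamma(y)\rho(y)^q\le(1-y)\tilde p(y).
\]
To be charged as a loser, she needs one rival at some $x<y\tilde p(y)/n$, another $s-1$ rivals in $(x,x+x^2)$, and the remaining $q-1$ in $I(x)$. Since $(n-1)\binom{n-2}{s-1}=q\binom{n-1}{s-1}$, her expected charge in losing states is
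\begin{equation}
q\int_0^{y\tilde p(y)/n}\gamma(x)\rho(x)^{q-1}\dd x\le y\,\tilde p(y).
\label{eq:losing}
\end{equation}
The total is at most $\tilde p(y)$, so the completion step applies.

Let the fixed report have coordinate $z=1-F(r)$. We compute $(n-1)L(M;r)$ by separating three cases for its rank.
\begin{itemize}
\item If it has rank one, the contribution is $q\gamma(z)\rho(z)^q$, which tends to $q\,\E[Y_1]$.
\item If its rank is between $2$ and $s$, charges require a winner at some $x\in(z_-,z)$, where $z_->0$ solves $z_-+z_-^2=z$. They also require $s-2$ further bidders in $(x,x+x^2)$ and $q$ in $I(x)$. Since $(n-1)\binom{n-2}{s-2}=(s-1)\binom{n-1}{s-1}$, the contribution is
\[
q(s-1)\int_{z_-}^z\gamma(x)\rho(x)^q\,\frac{\dd x}{x^2}.
\]
Here $\int_{z_-}^zx^{-2}\dd x=1/(1+z_-)\to1$, so the contribution tends to $q(s-1)\,\E[Y_1]$.
\item If its rank exceeds $s$, at most $q-1$ bidders are below it, and each is charged the same amount as the fixed report. By \eqref{eq:losing}, the contribution is at most $(q-1)z$, which tends to zero.
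\end{itemize}
The limits sum to $qs\,\E[Y_1]$, and $qs=\lfloor n^2/4\rfloor$.

(iii) Choose a continuous $\phi\ge0$ on $(0,1)$ that vanishes on $[1/4,1)$ and satisfies
\[
\int_0^1\phi\dd x\le1,\qquad\limsup_{z\downarrow0}z\phi(z)=\infty.
\]
A sequence of narrow triangular spikes accumulating at zero has these properties. Choose a continuous $\psi:(0,1)\to[0,1]$ that vanishes outside $[1/2,3/4]$ but not identically. Put $\delta=\tilde p(3/4)/(n-1)$, and charge $\delta\phi(x_2)\psi(x_3)$ to the bidders of ranks one and three.

A bidder at $y>3/4$ is never charged. For any charged bidder, the runner-up is one of her $n-1$ rivals, so a bidder at $y\le3/4$ has expected charge at most $(n-1)\delta\le\tilde p(y)$. The completion step applies. The expected charge at $y$ is a linear combination of $\int_y^1\phi\dd x$ and $\psi(y)(1-y)^{n-3}$, so the completed payments are continuous.

Finally, let $z=1-F(r)<1/4$, and let $Z$ be the minimum of $n-2$ independent uniform variables. The states in which the fixed report has rank two give
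\[
L(M;r)\ge\delta\,z\phi(z)\,\E[\psi(Z)].
\]
Since $\E[\psi(Z)]>0$, exposure is infinite.
\end{proof}

In both constructions, a loser's payment can fall when a rival above her bids more. This cannot happen if her payment is determined by her own and lower bids, as in an ascending auction with observed exits where each account is closed at exit. Such formats obey the bound of Theorem~\ref{thm:pointwise} at the top of the support, even without full ordering.

\begin{proposition}[Sunk fees]\label{prop:sunk}
Among winner-ordered formats in which a loser's payment never falls when a higher-ranked rival raises her report, the maximum of $\TLE_n$ is $\E[Y_1]$.
\end{proposition}

\begin{proof}
For $r<r'<1$, raise the fixed report to $r'$ and then apply winner ordering:
\[
\E\bigl[\tau(V_1;r,V_2,\dots,V_N)\one\{V_1<r,\ Y_1<r'\}\bigr]
\le\E\bigl[\tau(r';Y)\one\{Y_1<r'\}\bigr]\le p(1).
\]
Letting $r'\uparrow1$ gives $L(M;r)\le\E[Y_1]$. The format $\AP_n$ belongs to the class and attains the bound.
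\end{proof}

\section{Implications}

The protection that a large field appears to offer under rank locality comes from shelter. Among fully ordered formats, the frontier vanishes as $n$ grows exactly when the fraction of unsheltered ranks vanishes. By Corollary~\ref{cor:count}, the largest total that one fictitious bid can collect from the $n-1$ genuine bidders lies between $m\,\E[Y_1]$ and $(m+1)\,\E[Y_1]$. Each unsheltered rank therefore adds roughly one object's worth of revenue to the worst case.

A platform that wants the war-of-attrition guarantee need not make fees independent of other bids. It is enough that no rival can raise a loser's bill and that the winner pays at least as much as the runner-up. Appendix~\ref{app:two} shows that $\M_1$ retains this guarantee against two fictitious bids, whereas the frontier of every $\M_m$ with $m\ge2$ becomes infinite.

All of these results concern symmetric bidders and the equilibrium played without intervention. They do not determine the frontier when $m$-sheltering, for $2\le m\le n-1$, is combined with winner ordering alone.

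\appendix
\bigskip
\begin{center}
{\Large\bfseries Technical Appendix}
\end{center}

\section{Additional results}

\subsection{Nonuniqueness when only the last bidder is sheltered}\label{app:nonunique}

The following adapts the two-bidder construction of \citet[Appendix~A.1]{Odahara2026}. Let $m=N$. For $b\in(0,1)$, put
\[
c_b=\frac1{S_N(b)}\int_0^b\beta_Nh_N\dd y,
\qquad
g_b(v)=\bigl(\beta_N(v)+c_b\bigr)\one\{v\ge b\}.
\]
Charge every bidder $g_b(v_n)$, and add $p(v_1)/G(v_1)$ to the winner's charge if $v_1<b$. A type $v<b$ pays only this addition, whose expectation is $p(v)$. By \eqref{eq:binds}, a type $v\ge b$ pays on average
\[
S_N(v)g_b(v)+\int_0^vg_bh_N\dd y
=p(v)-\int_0^b\beta_Nh_N\dd y+c_bS_N(b)=p(v).
\]
These payments therefore define a format. It is fully ordered, and the last bidder's payment depends only on her own report, so it belongs to $\M_N$. For every $k$,
\[
A_k(r)\longrightarrow\E[g_b(Y_N)]=\E[\beta_N(Y_N)]=p(1).
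\]
Thus the format attains the frontier. Different values of $b$ give loser payments that differ on a set of positive measure.

\subsection{Two fictitious bids}\label{app:two}

Let $n\ge3$ and fix two rivals' reports at $r<r'$. Define
\begin{align*}
L^{(2)}(M;r,r')&=\E\bigl[\tau(V_1;r,r',V_3,\dots,V_N)\one\{V_1<r\}\bigr],\\
\TLE^{(2)}_n(M)&=\limsup_{r\uparrow1}\ \sup_{r<r'<1}L^{(2)}(M;r,r').
\end{align*}

\begin{proposition}[Two fictitious bids]
For $n\ge3$, the maximum of $\TLE_n^{(2)}$ over $\M_m$ equals $\Phi_{n,1}$ if $m=1$ and is infinite if $2\le m\le n$.
\end{proposition}

\begin{proof}
Let $M\in\M_1$. When $V_1<r$, the designated bidder loses whatever the second fixed report is. Lowering that report from $r'$ to any $z<r'$ therefore cannot reduce her payment. Integrating over $z<r'$ with respect to $F$ gives
\[
F(r')L^{(2)}(M;r,r')\le L(M;r).
\]
Since $F(r')\ge F(r)\to1$, Theorem~\ref{thm:frontier} gives $\TLE_n^{(2)}(M)\le\Phi_{n,1}$. In $\AP_2$, a loser pays her own bid, so $L^{(2)}=L$ and the bound is attained.

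For $m\ge2$, the class $\M_m$ contains $\AP_3$. In that auction, a bidder below both fixed reports pays $\beta_2(V_1)$. Hence
\[
\TLE_n^{(2)}(\AP_3)=\int_0^1\beta_2\dd F=\int_0^1\frac{1-F(v)}{S_2(v)}\,v\dd G(v).
\]
The last integral diverges because $S_2\le\binom N2(1-F)^2$ and $\mathrm dG=NF^{N-1}\dd F$.
\end{proof}

\end{document}
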